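\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vw}{\bm{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Thres}{\mathrm{Thres}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-Specific Memorization With Neural Nets:\\ A Short Proof}
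\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirksen, Finke and Genzel showed that a randomized algorithm interpolates two classes by a three-layer threshold network whose size is governed by the geometry of the classes, however many samples they contain. Their proof relies on a uniform stability theorem for random hyperplane tessellations. We give a proof of about two pages in which a single first-moment computation takes the place of that theorem. The only result we quote is the Gaussian concentration inequality. The argument also proves more: the logarithmic factor in the assumption on the covering radii can be dropped, and the maximal bias need only be as large as the radius of the data.
\end{abstract}

\section{Introduction}

How large must a neural network be to fit its training data exactly? This size, the \emph{interpolation threshold}, is where the second descent of the test error is observed to begin \citep{BHMM19}. Results on \emph{memorization capacity} bound it for the least favorable labeling of the data, and such bounds necessarily grow with the number of samples.

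\citet{DFG24} proved a bound that adapts to the data at hand. Their network has a random first layer and a second layer built by forward selection, and its size is controlled by a covering of the two classes with balls. The difficult step is to show that few neurons of the first layer change their output as the input ranges over the data in one ball. The activation is discontinuous, and a union bound over the samples would bring their number back into the estimate. For this step they invoke a theorem of \citet{DM21}.

In this paper, we prove the required stability directly, by summing an exponential weight over all possible patterns of sign changes. This gives a short and complete proof of the main theorem of \citet{DFG24}, for the same algorithm and under a weaker assumption.

\subsection{Summary of Results}

Let $\X^-,\X^+$ be nonempty, disjoint subsets of $R\B_2^d$, the Euclidean ball of radius $R$ about the origin. A function $F\colon\R^d\to\{\pm1\}$ \emph{interpolates} them if it equals $-1$ on $\X^-$ and $+1$ on $\X^+$. We recall the complexity measures used by \citet{DFG24}. A statement containing $\pm$ is meant for both signs.

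\begin{definition}[Mutual covering]
A \emph{mutual covering} consists of centers $\vc_\ell^\pm\in\X^\pm$ and radii $r_\ell^\pm\ge0$, for $1\le\ell\le M^\pm$, such that $\X^\pm$ is the union of the \emph{components}
\[
\X_\ell^\pm=\{\x\in\X^\pm:\|\x-\vc_\ell^\pm\|_2\le r_\ell^\pm\}.
\]
Put $D_\ell^\pm=\min_j\|\vc_\ell^\pm-\vc_j^\mp\|_2$. For $\delta>0$, the centers are \emph{$\delta$-separated} if every $D_\ell^\pm$ is at least $\delta$.
\end{definition}

With $\g$ a standard Gaussian vector in $\R^d$, the \emph{Gaussian mean width} of a set $\mathcal A$ and the \emph{local complexity} of the covering are
\[
w(\mathcal A)=\E\sup_{\x\in\mathcal A}|\ip{\g}{\x}|
\qquad\text{and}\qquad
\omega=\max_{\pm,\,\ell}\frac{w^2(\X_\ell^\pm-\vc_\ell^\pm)}{(D_\ell^\pm)^3}.
\]

\begin{theorem}[Informal]\label{thm:informal}
Let $\X^-$ and $\X^+$ be finite, with a mutual covering whose centers are $\delta$-separated and whose radii satisfy $r_\ell^\pm\le\eps D_\ell^\pm$, where $\eps>0$ is a small absolute constant. With high probability, Algorithm~\ref{alg} finds in polynomial time an interpolating threshold network with two hidden layers,
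\[
\mathcal O\big(M^-+R\delta^{-1}\log(2M^-M^+)+R\omega\big)
\]
neurons and
\[
\mathcal O\big(R(d+M^-)(\delta^{-1}\log(2M^-M^+)+\omega)\big)
\]
parameters.
\end{theorem}

This is Theorem~4 of \citet{DFG24}, except that there the radii must be smaller by a further factor $\log^{1/2}(eR/D_\ell^\pm)$. Their existence result for infinite classes improves in the same way.

\begin{corollary}\label{cor}
If the classes in Theorem~\ref{thm:informal} are allowed to be infinite, an interpolating network of the stated size still exists.
\end{corollary}

\subsection{Organization}

Section~\ref{sec:related} compares our argument with earlier ones and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} recalls the algorithm and states the precise result, Theorem~\ref{thm:main}. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\subsection{Related Works}\label{sec:related}

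\paragraph{Memorization capacity.}
Worst-case bounds for threshold networks were obtained by \citet{Baum88}, \citet{Ver20} and \citet{RSPK21}, among others. The instance-specific theorem and the algorithm studied here are due to \citet{DFG24}. We also keep their reduction, which is to show that the second-layer neuron built from a sample detects the whole component of that sample. \citet{DFG26} recently extended the theorem to invariant convolutional networks, again with the logarithmic factor in the radii.

\paragraph{Separation capacity.}
Mutual coverings were introduced by \citet{DGJS22} to study when random ReLU layers make two classes linearly separable. Their Theorem~18, which is used by \citet{DFG24}, bounds from below the probability that a random hyperplane separates two points with a margin. Threshold activations need no margin, and the version without one (Lemma~\ref{lem:pair}) is an integral over a half-disc.

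\paragraph{Random hyperplane tessellations.}
Uniform estimates for the number of random hyperplanes between points of a general set go back to \citet{PV14}. The stability result used by \citet{DFG24} is Theorem~2.9 of \citet{DM21}, a paper that also treats non-Gaussian directions. A proof of this type of result for Gaussian directions is given in \citet[Section~2]{DMS22}. It counts the hyperplanes that pass close to a center by a Chernoff bound. It then counts the hyperplanes on which a perturbation has a large effect by a uniform estimate for the largest coordinates of a Gaussian image, obtained by chaining.

The argument closest to ours is that of \citet[Section~3]{OR15}, for hyperplanes through the origin. They observe that, on any set of coordinates whose signs change, the perturbation has at least the $\ell_1$ norm of the unperturbed vector. They then bound the two norms separately, using estimates for the smallest and the largest Gaussian order statistics, Slepian's lemma and Gaussian concentration. We start from their observation, but estimate the difference of the two sides in one exponential moment. No order statistics, comparison inequalities or chaining are then needed, and the logarithm that both earlier arguments lose in the radius does not appear (Remark~\ref{rem:log}).

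\subsection{Setup and Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $\bm 1$ for the all-ones vector, and $\B_2^d(\vc,t)$ for the closed ball with center $\vc$ and radius $t$. Logarithms are natural and $\mathrm{sign}(0)=+1$. The activation $\Thres(a)$ is $1$ for $a>0$ and $0$ otherwise.

Given a maximal bias $\lambda>0$, let $\vw_1,\vw_2,\ldots\sim N(\bm0,\bm I_d)$ and $b_1,b_2,\ldots\sim\mathrm{Unif}([-\lambda,\lambda])$ all be independent. The \emph{random layer of width $n$} is $\Phi=(\Phi_1,\dots,\Phi_n)$, where $\Phi_i(\x)=\Thres(\ip{\vw_i}{\x}+b_i)$. We let
\[
\rho(\x,\y)=\ip{\bm1-\Phi(\x)}{\Phi(\y)}
\]
count the neurons that are off at $\x$ and on at $\y$. Then $\rho(\x,\x)=0$. Changing one bit of $\Phi(\x)$ or $\Phi(\y)$ changes the count by at most one, so
\begin{equation}\label{eq:lip}
|\rho(\x,\y)-\rho(\x',\y')|\le\|\Phi(\x)-\Phi(\x')\|_1+\|\Phi(\y)-\Phi(\y')\|_1 .
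\end{equation}

We use the Gaussian concentration inequality in the following form \citep[Theorem~5.5]{BLM13}: if $f\colon\R^d\to\R$ is $L$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{eq:gauss}
\E e^{\theta f(\g)}\le\exp\big(\theta\,\E f(\g)+\theta^2L^2/2\big)\qquad\text{for all }\theta\in\R.
\end{equation}

\section{Interpolation Algorithm and Main Results}\label{sec:main}

For the threshold activation, the algorithm of \citet{DFG24} reads as follows.

\begin{algo}[Interpolation]\label{alg}
The input consists of finite classes $\X^-,\X^+$, a maximal bias $\lambda$ and an integer $n_{\min}$.
\begin{enumerate}
\item \emph{First layer.} Add neurons to the random layer $\Phi$ one at a time. Stop at the first width $n\ge n_{\min}$ for which $\rho(\x^-,\x^+)>0$ for all $\x^-\in\X^-$ and $\x^+\in\X^+$.
\item \emph{Second layer.} Start with $\mathcal U=\X^-$. While $\mathcal U$ is nonempty, select $\x_*\in\mathcal U$ uniformly at random and put $m=\min_{\x^+\in\X^+}\rho(\x_*,\x^+)$. Add the neuron
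\[
\z\mapsto\Thres\big(m-\ip{\bm1-\Phi(\x_*)}{\z}\big)
\]
to the layer $\hat\Phi$, and delete from $\mathcal U$ every $\x$ with $\rho(\x_*,\x)<m$. Let $\hat n$ be the final width of $\hat\Phi$.
\item \emph{Output.} Return $F(\x)=\mathrm{sign}\big(-\ip{\bm1}{\hat\Phi(\Phi(\x))}\big)$.
\end{enumerate}
\end{algo}

The neuron built from $\x_*$ is on at $\Phi(\x)$ exactly when $\rho(\x_*,\x)<m$. It is therefore off for all of $\X^+$ and on for each point that it deletes. Hence $F$ interpolates whenever the algorithm terminates.

Our analysis rests on the following estimate for the first layer.

\begin{proposition}[Stability of the random layer]\label{prop}
Let $\Phi$ be the random layer of a fixed width $n$. Let $t>0$, let $\X\subset\B_2^d(\vc,t)$ be finite and nonempty, and put $K=\max_{\x\in\X}\|\Phi(\x)-\Phi(\vc)\|_1$. Then
\[
\E\,2^K\le\exp\Big(\frac{6nt}{\lambda}+\frac{w^2(\X-\vc)}{2t^2}\Big).
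\]
\end{proposition}

We can now state the main result. The constants are chosen to be easy to check and are not optimized.

\begin{theorem}[Size of the interpolating net]\label{thm:main}
Put $\eps=10^{-4}$ and $C=10^{12}$. Let $\X^-,\X^+\subset R\B_2^d$ be finite and disjoint, $\lambda\ge R$ and $\eta\in(0,1)$. Consider a mutual covering with $\delta$-separated centers and assume that
\begin{equation}\label{eq:radii}
r_\ell^\pm\le\eps D_\ell^\pm\qquad\text{for all }\ell\in[M^\pm],
\end{equation}
and
\begin{equation}\label{eq:width}
n_{\min}\ge C\big(\lambda\delta^{-1}\log(2M^-M^+/\eta)+\lambda\omega\big).
\end{equation}
With probability at least $1-\eta$, Algorithm~\ref{alg} returns an interpolating network with $n=n_{\min}$ and $\hat n\le M^-$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~11 of \citet{DFG24} has the same conclusion and the same condition \eqref{eq:width}. It assumes, with unspecified absolute constants, that $\lambda\gtrsim R$ and
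\[
r_\ell^\pm\lesssim\frac{D_\ell^\pm}{\log^{1/2}(e\lambda/D_\ell^\pm)}.
\]
For $\lambda\ge R$ we have $D_\ell^\pm\le2\lambda$, so the denominator is at least $\log^{1/2}(e/2)>1/2$. This radius condition with constant $\eps/2$ therefore implies \eqref{eq:radii}, and Theorem~\ref{thm:main} contains the original theorem.
\end{remark}

Theorem~\ref{thm:informal} follows by taking $\lambda=R$, a fixed small $\eta$, and the least $n_{\min}$ allowed by \eqref{eq:width}. Indeed, the network has $n+\hat n+1$ neurons and $\mathcal O((d+\hat n)n)$ parameters. For $N$ samples, computing all values of $\Phi$ and $\rho$ takes $\mathcal O(ndN+nN^2)$ arithmetic operations, which dominates the run time.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop}}

Put $a_i=\ip{\vw_i}{\vc}+b_i$ and $f(\z)=\sup_{\x\in\X}\ip{\z}{\x-\vc}$. To each $\vs\in\{-1,0,1\}^n$ assign the weight
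\[
Y_{\vs}=\exp\bigg(\frac1t\,f\Big(\sum_{i=1}^n s_i\vw_i\Big)-\frac1t\sum_{i:\,s_i\ne0}|a_i|\bigg).
\]
Let $\x\in\X$ attain $K$, so that $\vs^*=\Phi(\x)-\Phi(\vc)$ has $K$ nonzero entries. If $s_i^*=1$, then $a_i\le0<a_i+\ip{\vw_i}{\x-\vc}$. If $s_i^*=-1$, then $a_i+\ip{\vw_i}{\x-\vc}\le0<a_i$. In both cases
\begin{equation}\label{eq:flip}
|a_i|\le\ip{s_i^*\vw_i}{\x-\vc}.
\end{equation}
There are $2^K$ vectors $\vs$ that arise from $\vs^*$ by setting a subset of its nonzero entries to zero. For each of them, summing \eqref{eq:flip} over the support of $\vs$ gives $Y_{\vs}\ge1$. Consequently,
\begin{equation}\label{eq:count}
2^K\le\sum_{\vs\in\{-1,0,1\}^n}Y_{\vs}.
\end{equation}

Now fix a deterministic $\vs$ with $k$ nonzero entries. Conditionally on $\vw_1,\dots,\vw_n$, the $a_i$ are independent with densities at most $1/(2\lambda)$. Each factor $e^{-|a_i|/t}$ thus has conditional mean at most $\frac1{2\lambda}\int_\R e^{-|a|/t}\,da=t/\lambda$. The vector $\sum_is_i\vw_i$ is distributed as $\sqrt k\,\g$. The function $f$ is positively homogeneous and $t$-Lipschitz, and $\E f(\g)\le\gamma:=w(\X-\vc)$. By \eqref{eq:gauss} and the inequality $\sqrt k\,\gamma/t\le k/2+\gamma^2/(2t^2)$,
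\[
\E Y_{\vs}\le\Big(\frac t\lambda\Big)^k\,\E e^{\sqrt k f(\g)/t}
\le\Big(\frac t\lambda\Big)^ke^{\sqrt k\gamma/t+k/2}
\le\Big(\frac{et}\lambda\Big)^ke^{\gamma^2/(2t^2)}.
\]
There are $\binom nk2^k$ such vectors $\vs$, so \eqref{eq:count} and the binomial theorem give
\[
\E\,2^K\le\Big(1+\frac{2et}\lambda\Big)^ne^{\gamma^2/(2t^2)}.
\]
Since $1+2et/\lambda\le e^{6t/\lambda}$, the proposition follows.\qed

\begin{remark}\label{rem:log}
Here is an informal explanation, not used below, of why no logarithm appears. Sum \eqref{eq:flip} over $k$ indices, for a single $\x$ at distance $r$ from $\vc$. The smallest possible left side is typically of order $\lambda k^2/n$, and the largest possible right side is of order $rk\log^{1/2}(en/k)$. Comparing these two extremes with $k$ of order $nD/\lambda$ leads to the condition $r\lesssim D/\log^{1/2}(e\lambda/D)$. But the extremes are attained on different sets of indices, whereas $Y_{\vs}$ evaluates both sides on the same set.
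\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the chance that one neuron tells two given points apart.

\begin{lemma}\label{lem:pair}
If $\x,\y\in\lambda\B_2^d$ and $D=\|\x-\y\|_2$, then $\bP\big(\Phi_1(\x)=0,\ \Phi_1(\y)=1\big)\ge D/(32\lambda)$.
\end{lemma}

\begin{proof}
Only the projection of $\vw_1$ onto the span of $\x$ and $\y$ matters. By rotation invariance (and by adding a coordinate if $d=1$), we may assume that $d=2$ and $\y-\x=(D,0)$. Given $\vw_1=\z$, the event is that $-b_1\in[\ip{\z}{\x},\ip{\z}{\y})$. For $\z$ in the half-disc $\mathcal H=\{\|\z\|_2\le1,\ z_1>0\}$, this interval lies in $[-\lambda,\lambda]$ and has length $Dz_1$. The Gaussian density is at least $1/(2\pi\sqrt e)$ on $\mathcal H$, and $\int_{\mathcal H}z_1\,d\z=2/3$. The probability is therefore at least
\[
\frac{D}{2\lambda}\cdot\frac1{2\pi\sqrt e}\cdot\frac23=\frac{D}{6\pi\sqrt e\,\lambda}\ge\frac D{32\lambda}.\qedhere
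\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi$ be the random layer of width $n=n_{\min}$. It suffices to show that, with probability at least $1-\eta$, every pair $(\ell,j)\in[M^-]\times[M^+]$ satisfies
\begin{equation}\label{eq:goal}
\rho(\x_*,\x)<\rho(\x_*,\x^+)\qquad\text{for all }\x_*,\x\in\X_\ell^-\text{ and }\x^+\in\X_j^+.
\end{equation}
Indeed, $\rho$ is then positive on $\X^-\times\X^+$, so Step~1 stops at width $n_{\min}$. In Step~2, selecting a point of $\X_\ell^-$ deletes all of $\X_\ell^-$ from $\mathcal U$. No component is selected from twice, so $\hat n\le M^-$.

Fix $(\ell,j)$, abbreviate $\vc^-=\vc_\ell^-$ and $\vc^+=\vc_j^+$, and set
\[
D=\|\vc^--\vc^+\|_2,\qquad\mu=\frac{nD}{256\lambda}.
\]
Let $K^-$ and $K^+$ be the quantity $K$ of Proposition~\ref{prop} for $(\X_\ell^-,\vc^-)$ and $(\X_j^+,\vc^+)$. Since $D\ge\max\{D_\ell^-,D_j^+\}$, both centered components have radius at most $\eps D$ and squared mean width at most $\omega D^3$. Also, $\omega D\le256\mu/C$ by \eqref{eq:width}. The proposition with $t=\eps D$ gives
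\[
\E\,2^{K^\pm}\le\exp\Big(1536\,\eps\mu+\frac{128\mu}{C\eps^2}\Big)\le e^{\mu/6}.
\]
By Lemma~\ref{lem:pair}, $\rho(\vc^-,\vc^+)$ is binomial with $n$ trials and success probability $p\ge D/(32\lambda)$, so
\[
\E\,2^{-\rho(\vc^-,\vc^+)}=(1-p/2)^n\le e^{-4\mu}.
\]
As $2/3<\log2<3/4$, Markov's inequality yields
\[
\bP(K^\pm\ge\mu)\le2^{-\mu}e^{\mu/6}\le e^{-\mu/2},\qquad
\bP\big(\rho(\vc^-,\vc^+)\le4\mu\big)\le2^{4\mu}e^{-4\mu}\le e^{-\mu}.
\]
Outside these three events, \eqref{eq:lip} and $\rho(\vc^-,\vc^-)=0$ show that all $\x_*,\x,\x^+$ as in \eqref{eq:goal} satisfy
\[
\rho(\x_*,\x)\le2K^-<2\mu<\rho(\vc^-,\vc^+)-K^--K^+\le\rho(\x_*,\x^+).
\]
Finally, $D\ge\delta$ and \eqref{eq:width} imply $\mu\ge4\log(2M^-M^+/\eta)$. Hence \eqref{eq:goal} fails for the pair $(\ell,j)$ with probability at most $3e^{-\mu/2}\le\eta/(M^-M^+)$. A union bound over the pairs completes the proof.
\end{proof}

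\subsection{Proof of Corollary~\ref{cor}}

The maximum defining $K$ and the minimum defining $m$ range over subsets of $\{0,\dots,n\}$, so they are attained for infinite sets too. Thus \eqref{eq:count} still holds. Its right side is measurable because $f$ is Lipschitz, and the bound on its mean is unchanged. Repeat the proof of Theorem~\ref{thm:main} with $\lambda=R$ and $\eta=1/2$, applying Markov's inequality to this right side in place of $2^K$. This produces a layer $\Phi$ of width $n_{\min}$ that satisfies \eqref{eq:goal} for all pairs. Step~2, run with arbitrary selections $\x_*\in\mathcal U$, then stops after at most $M^-$ rounds, and the resulting network interpolates.\qed

\section{Conclusion}\label{sec:conclusion}

The memorization theorem of \citet{DFG24} follows from two exponential moments. One shows that many neurons separate centers of opposite classes, and the other that few neurons change within a component. For the second, integrating out the uniform biases pays for the sum over all sign patterns. This removes both the need for tessellation theorems and the logarithmic loss in the covering radii.

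\begin{thebibliography}{99}

\bibitem[Baum(1988)]{Baum88}
E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity}, 4(3):193--215, 1988.

\bibitem[Belkin et~al.(2019)]{BHMM19}
M.~Belkin, D.~Hsu, S.~Ma and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{Proceedings of the National Academy of Sciences}, 116(32):15849--15854, 2019.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Dirksen and Mendelson(2021)]{DM21}
S.~Dirksen and S.~Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. \emph{Journal of the European Mathematical Society}, 23(9):2913--2947, 2021. arXiv:1805.09409.

\bibitem[Dirksen et~al.(2022a)]{DGJS22}
S.~Dirksen, M.~Genzel, L.~Jacques and A.~Stollenwerk. The separation capacity of random neural networks. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2108.00207.

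\bibitem[Dirksen et~al.(2022b)]{DMS22}
S.~Dirksen, S.~Mendelson and A.~Stollenwerk. Sharp estimates on random hyperplane tessellations. \emph{SIAM Journal on Mathematics of Data Science}, 4(4):1396--1419, 2022. arXiv:2201.05204.

\bibitem[Dirksen et~al.(2024)]{DFG24}
S.~Dirksen, P.~Finke and M.~Genzel. Memorization with neural nets: going beyond the worst case. \emph{Journal of Machine Learning Research}, 25(347):1--38, 2024. arXiv:2310.00327.

\bibitem[Dirksen et~al.(2026)]{DFG26}
S.~Dirksen, P.~Finke and P.~Geuchen. Memorization capacity of invariant convolutional neural nets. arXiv:2610.38938, 2026.

\bibitem[Oymak and Recht(2015)]{OR15}
S.~Oymak and B.~Recht. Near-optimal bounds for binary embeddings of arbitrary sets. arXiv:1512.04433, 2015.

\bibitem[Plan and Vershynin(2014)]{PV14}
Y.~Plan and R.~Vershynin. Dimension reduction by random hyperplane tessellations. \emph{Discrete \& Computational Geometry}, 51(2):438--461, 2014.

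\bibitem[Rajput et~al.(2021)]{RSPK21}
S.~Rajput, K.~Sreenivasan, D.~Papailiopoulos and A.~Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. \emph{Advances in Neural Information Processing Systems}, 34, 2021.

\bibitem[Vershynin(2020)]{Ver20}
R.~Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. \emph{SIAM Journal on Mathematics of Data Science}, 2(4):1004--1033, 2020.

\end{thebibliography}
\end{document}
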